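# Ideal Refinement versus Tractable Coverage for Connected Datalog Clauses with Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Object Identity (OI) gives Datalog clauses an ideal refinement operator, but it makes the coverage test NP-hard even for paths. Nijssen and Kok showed that some of its inequalities can be dropped. We ask whether enough can be dropped to make coverage tractable. We consider connected, constant-free clauses that satisfy primary keys, and all policies for attaching inequalities to them such that subsumption is transitive and adding atoms never removes a constraint. Apart from two degenerate kinds of schema, every such policy with an ideal downward refinement operator has an NP-hard coverage test at treewidth two. One ideal policy, sibling identity, is tractable when the treewidth is bounded and every variable has boundedly many occurrences on cycles. For non-degenerate schemas, and classes of clause shapes closed under connected subgraphs, homeomorphism and attaching leaves, this is the exact boundary: beyond it, every ideal policy is NP-hard.

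## 1 INTRODUCTION

An Inductive Logic Programming (ILP) algorithm alternates between two tasks: it refines clauses, and it tests which examples they cover. The subsumption relation governs both, and one would like it to have two properties:

1. there is an *ideal* downward refinement operator, one that is finite, proper and complete;
2. coverage can be tested in polynomial time for clauses of simple shape.

The two standard relations have one property each. Under θ-subsumption, coverage is tractable for clauses of bounded treewidth [6], but ideal operators do not exist in general [10]. Under Object Identity, where distinct variables must denote distinct objects, ideal operators exist [4], but testing a path-shaped clause includes the Hamiltonian path problem.

Nijssen and Kok [13] proposed a relation between these two. Their *weak Object Identity* imposes inequalities on some variables and relies on primary keys for the others. This is one of infinitely many ways to choose inequalities. The choice could depend on distances, on cycles, or on any larger context in the clause. It is therefore natural to ask: **can Object Identity be weakened so far that coverage becomes tractable while refinement stays ideal?**

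We answer this question for connected, constant-free clauses. Our answer applies to every choice of inequalities that gives a transitive subsumption relation and keeps its constraints when atoms are added. For every schema, apart from two degenerate kinds, the existence of an ideal operator forces NP-hardness on clauses that consist of cycles through a single variable, with trees attached. We also identify a best possible choice, which we call *sibling identity*. On every class of shapes closed under connected subgraphs, homeomorphism and attaching leaves, sibling identity is tractable if any ideal choice is.

Intermediate matching relations have been studied for graphs. Schulz et al. [16] mine trees under partially injective homomorphisms, using bounded treewidth to keep matching tractable. Roth [15] classifies the parameterized complexity of counting homomorphisms under a prescribed choice of inequalities. Sibling identity is a relational form of locally injective homomorphism, whose order is studied in [5]. The closest complexity results are those of Chaplick et al. [3]. They show that locally injective homomorphism is polynomial for tree patterns and for patterns of bounded treewidth and bounded degree, and NP-complete at pathwidth two. Our algorithm contains both of these tractable cases. Our main contribution is the matching lower bound, which is derived from ideality itself and so holds for all the relations at once.

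Section 2 defines the relations under consideration. Section 3 treats sibling identity, and Section 4 proves the lower bound and the classification. Section 5 draws consequences for ILP algorithms, and Section 6 concludes.

## 2 PREREQUISITES AND PROBLEM DESCRIPTION

A *bias* $\mathcal B$ is a finite set of predicates of positive arity, each with a possibly empty set of *keys*. A key is a nonempty set of argument positions. An atom set is *legal* if no two distinct atoms of one predicate agree on all positions of one of its keys. The bias is fixed in all complexity statements.

The *shape* of an atom set is a bipartite multigraph. It has a node for each term, a node for each atom, and an edge for each occurrence of a term in an atom. The *cyclic degree* of a multigraph is the largest number of edges at one node that lie on cycles, that is, are not bridges. Trees have cyclic degree zero.

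An *example* is a finite legal atom set, whose terms are read as distinct objects. As in [13], the head of a clause is fixed and we identify the clause with its body. We also omit the argument that names the example. A *clause* is then a nonempty, finite, legal, constant-free atom set with a connected shape. Every clause can be read as an example. Its treewidth and cyclic degree are those of its shape, and $|S|$ is the number of atoms of $S$.

**Definition** An *identity policy* $N$ assigns to each clause $S$ a set $N(S)$ of partitions of its variables. This set contains the partition into singletons and is closed under splitting blocks.

A substitution $\theta$ is *admissible* for $S$ if the partition of the variables according to their images belongs to $N(S)$. The clause $S$ *covers* an example $I$ if $S\theta\subseteq I$ for some admissible $\theta$. It *subsumes* a clause $T$, written $S\preceq T$, if it covers $T$. We require:

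- **(P1)** if $\iota$ is injective, $S\iota\subseteq T$, and $\theta$ is admissible for $T$, then $\iota\theta$ is admissible for $S$;
- **(P2)** the relation $\preceq$ is transitive.

In other words, a policy attaches to each clause a condition built from inequalities by conjunction and disjunction. By (P1), a clause inherits the conditions of its subclauses. By (P2), $S\preceq T$ holds exactly when $S$ covers every example that $T$ covers. We do not require $N$ to be computable.

For θ-subsumption, every substitution is admissible. For OI, only the injective ones are. For weak OI, a substitution must be injective on the variables that occur at designated argument positions. Another policy requires distinct atoms to have distinct images. In each case admissible substitutions compose, which gives (P1) and (P2).

A *language* is a set of clauses. Two clauses are *equivalent* if each subsumes the other. A *refinement operator* $\rho$ on a language $\mathcal L$ assigns to each $S\in\mathcal L$ a set of clauses of $\mathcal L$ that $S$ subsumes. It is *ideal* if it is:

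- *finite*: every $\rho(S)$ is finite;
- *proper*: no member of $\rho(S)$ is equivalent to $S$;
- *complete*: if $S\preceq T$ in $\mathcal L$, then a clause equivalent to $T$ can be reached from $S$ in zero or more steps.

Our lower bounds do not need $\rho$ to be computable. The operator we construct is computable whenever membership in the language is decidable.

The *coverage problem* for $\mathcal L$ asks whether a given $S\in\mathcal L$ covers a given example. We want to know when some policy has both an ideal operator on $\mathcal L$ and a polynomial coverage test.

## 3 SIBLING IDENTITY

A key $\{i\}$ forbids two atoms of a predicate to share their $i$-th argument. Where there is no such key, we can impose something milder: the two atoms may occur together, but they may not be merged.

**Definition** Two distinct atoms are *siblings* if they have the same predicate and agree in at least one position. Under *sibling identity*, $\theta$ is admissible for $S$ iff $A\theta\ne B\theta$ for all siblings $A,B\in S$.

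An admissible substitution sends siblings to siblings. Admissible substitutions therefore compose, and sibling identity is a policy.

We illustrate it with molecules, following [13]:

$$
\begin{aligned}
S_1&=\{bond(A,B),\ bond(A,B')\},\\
S_2&=\{atom(A,T),\ nc(T),\ bond(A,B),\ atom(B,T'),\ carbon(T')\}.
\end{aligned}
$$

Here $nc$ holds for nitrogen and carbon. Clause $S_1$ requires $B\ne B'$. Clause $S_2$ has no siblings, so $T$ may be carbon, which full OI would exclude.

**Definition** Let $\mathcal L$ be closed under renaming and under nonempty connected subsets. For $S\in\mathcal L$, let $\rho(S)$ consist, up to renaming, of the clauses in $\mathcal L$ of the following two forms:

- $S\theta$, where $\theta$ is admissible and not injective;
- $S\cup\{A\}$, where $A\notin S$ shares a variable with $S$.

**Theorem 1** *Under sibling identity, $\rho$ is ideal on every language that is closed under renaming and under nonempty connected subsets.*

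**Proof** *Finiteness.* There are finitely many partitions of the variables and, up to renaming, finitely many new atoms.

*Properness.* We first show that an admissible $\theta$ with $S\theta\subseteq S$ permutes the variables. For graphs this fact is due to Nešetřil [12].

Some positive power $\pi$ of $\theta$ is idempotent. It is admissible and fixes some variable. Suppose that $A\in S$ contains a fixed variable. Then $A$ and $A\pi$ agree in a position and have the same image under $\pi$, so $A=A\pi$. Thus all variables of $A$ are fixed. Since $S$ is connected, $\pi$ is the identity.

If $S$ and $T$ are equivalent, apply this to both compositions of the two witnessing substitutions. Both substitutions are injective, so $T$ is a renaming of $S$. But every member of $\rho(S)$ has fewer variables or more atoms than $S$.

*Completeness.* Let $S\theta\subseteq T$ with $\theta$ admissible. Then $S\theta\in\mathcal L$, and up to renaming it is either $S$ or a member of $\rho(S)$. Add the remaining atoms of $T$ one at a time, keeping the clause connected. ∎

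Several variables must sometimes be unified in one step. Give $f$ the key $\{1\}$. The directed $f$-cycle of length four subsumes the one of length two, but identifying just two of its terms always violates the key. The operator of [13], which substitutes one variable at a time, needs the same amendment: replacing one term of each cycle by a constant puts this example in its language, with no OI arguments.

The next theorem combines dynamic programming on tree decompositions, as in [3], with the matching technique for subtree isomorphism [11].

**Theorem 2** *For fixed $k$ and $d$, coverage under sibling identity is decidable in polynomial time for clauses of treewidth at most $k$ and cyclic degree at most $d$.*

**Proof** Label each edge of a shape with its predicate and position. Substitutions with $S\theta\subseteq I$ correspond to maps from the shape of $S$ to that of $I$ that preserve node sorts, incidence and labels. The substitution is admissible iff the edges at each node have pairwise distinct images.

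Delete the bridges from the shape of $S$, and call the components *pieces*. The bridges join the pieces into a tree, which we root. Working upwards, we compute a list for each bridge $b$. It contains those images of $b$ that extend to the part below $b$, with the conditions above satisfied at every node of that part.

For a piece $K$, set up a constraint satisfaction problem. Its unknowns are the images of the nodes and edges of $K$, and of the bridge above $K$ if there is one. Each node $v$ of $K$ contributes one constraint, on $v$ and the at most $d+1$ unknown edges at $v$. It requires that:

- the images have the right sorts and labels;
- the edge images are distinct and incident with the image of $v$;
- the bridges going down from $v$ can be given distinct images from their lists, incident with the image of $v$ and different from the images of the unknown edges at $v$.

The last condition is a bipartite matching problem. Each constraint can therefore be tabulated in polynomial time.

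Take a tree decomposition of $K$ of width at most $k$ [2], and replace every node in a bag by the scope of its constraint. This gives a decomposition of the constraint problem, because the two ends of each edge of $K$ share a bag. Its bags have size at most $(k+1)(d+2)$, so the problem is solvable in polynomial time [6].

Solving it for each image of the upper bridge gives the list of that bridge. Solving it at the root decides coverage. ∎

To recover locally injective homomorphisms of undirected graphs, represent an edge $uv$ by $e(m,u),e(m,v)$, where $m$ is fresh and $e$ has no keys. The shape is then a subdivision of the graph, so Theorem 2 includes the two tractable cases of [3] mentioned above.

## 4 THE COST OF IDEAL REFINEMENT

We now turn to arbitrary policies. We show that an ideal policy must forbid some very simple identification in a tree, and that one such prohibition is enough to express satisfiability. First we encode graphs as legal atom sets.

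**Definition** A position $j$ of a predicate of arity at least two is *open* if $\{j\}$ is not a key. A bias is *degenerate* if either:

- it has no open position; or
- it has exactly one predicate of arity at least two, and this predicate is binary with exactly one open position.

Fix a non-degenerate bias and an open position $j$ of a predicate $p$. Define an atom set $G(u,v)$ by the first of the following cases that applies. All unspecified arguments are distinct fresh variables.

- (a) *The predicate $p$ has another open position $i$.* Take one $p$-atom, with $u$ at $i$ and $v$ at $j$.
- (b) *The predicate $p$ has two further positions $i,i'$.* Take a $p$-atom with $u$ at $j$ and $w$ at $i$, and a $p$-atom with $v$ at $j$ and $w$ at $i'$.
- (c) *The predicate $p$ is binary, and another predicate $q$ has arity at least two.* Writing $j$ as the second position, take $p(w,u),\ q(w,w',\ldots),\ p(w',v)$.

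For an oriented graph $\Gamma$ without isolated vertices, let $[\Gamma]$ contain a copy of $G(u,v)$ for each arc $(u,v)$. All variables other than $u$ and $v$ are private to the copy. The shape of $[\Gamma]$ arises from the underlying graph of $\Gamma$ by subdividing edges and attaching leaves. A homomorphism $f:\Gamma\to\Delta$ induces a substitution $[f]$ from $[\Gamma]$ into $[\Delta]$. This respects composition and injectivity.

**Lemma 1** *The set $[\Gamma]$ is legal. Every substitution that maps $[\Gamma]$ into $[\Delta]$ is $[f]$ for a homomorphism $f:\Gamma\to\Delta$.*

**Proof** Two distinct atoms of one predicate agree in at most one position, and that position is open. Hence no key is violated.

For the second claim, it suffices to show that each copy of $G$ is mapped to a copy of $G$, atom by corresponding atom. In case (a) this is immediate. In case (b), only copies of $w$ occur at both $i$ and $i'$, and each occurs there exactly once. In case (c), the $q$-atom is mapped to a $q$-atom, and each copy of $w$ or $w'$ occurs in exactly one $p$-atom. ∎

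**Definition** A *level function* on an oriented graph assigns integers to the vertices and increases by one along every arc. The *height* of an oriented tree is the difference between its largest and smallest levels.

Let $x\ne y$ be two out-neighbours, or two in-neighbours, of a vertex $z$ in an oriented tree $W$. The homomorphism $W\to W/xy$ that identifies $x$ and $y$ is a *fold*. Its image is an oriented tree of the same height.

Factoring maps into folds is an idea of Stallings [17]. We apply it to a standard family of oriented paths (see [8]). Let $D$ be the path with levels $0,1,2$, and let $Z_n$ be the path with levels

$$0,1,2,\underbrace{1,2,\ \ldots,\ 1,2}_{n\text{ times}},3 .$$

**Lemma 2** *Suppose that a policy has an ideal operator on a language containing $[D]$ and all $[Z_n]$. Then some oriented tree $W$ of height at most two has a fold $\varphi$ such that $[\varphi]$ is not admissible for $[W]$.*

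**Proof** Suppose that all these folds are admissible. A tree that has no fold is a directed path. So any oriented tree $W$ of height one or two can be folded repeatedly until it embeds in $D$. By (P2), $[W]\preceq[D]$.

We have $[D]\preceq[Z_n]$ by inclusion. The converse fails by Lemma 1, because $Z_n$ has height three. By completeness and (P2), each $[Z_n]$ is subsumed by a member of $\rho([D])$. By finiteness, one member $E$ serves for infinitely many $n$.

Choose such an $n$ with $n>|E|$. The image of $E$ in $[Z_n]$ is connected and meets at most $|E|$ copies of $G$ in an atom. It therefore lies in $[W]$ for a subpath $W$ that omits an end of $Z_n$, and this subpath has height at most two. Admissibility depends only on $E$ and on which of its variables are identified. Hence $E\preceq[W]\preceq[D]$, contradicting properness. ∎

Lemma 2 tells us nothing else about the policy. Our reductions must therefore have injective solutions in positive instances, and must force the forbidden fold in negative ones. We control the homomorphisms by the usual device of incomparable oriented paths [8].

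**Definition** Let $H\ge4$ and $1\le c\le H-2$. A *connector of colour $c$* is the oriented path with levels

$$0,1,\ldots,c+1,\ c,\ c+1,\ldots,H .$$

A *network of height $H$* is an oriented graph with a level function, consisting of:

- a *base*, with levels between $-2$ and $2$;
- *top vertices*, of level $H$;
- one or more connectors, each joining a base vertex of level $0$ to a top vertex, and each having its own interior vertices.

**Lemma 3** *Let $\Gamma$ and $\Delta$ be networks of height $H$ with the same smallest level, and let $\Gamma$ be connected. Every homomorphism $\Gamma\to\Delta$ sends the lower and upper ends of each connector to the lower and upper ends of a connector of the same colour.*

**Proof** Since $\Gamma$ is connected, the homomorphism shifts all levels by one constant. The extreme levels of the two networks agree, so this constant is zero.

Restrict $\Delta$ to the levels $1,\ldots,H-1$. Each connector interior is a component of the restriction, and the other components lie in the base. A connector interior of $\Gamma$ is connected and reaches level $H-1\ge3$. It is therefore mapped into one connector interior of $\Delta$, and its ends are mapped to the corresponding ends.

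Let the two colours be $c$ and $c'$. The image is a walk from the lower end to the upper end, so it must take the descending step from level $c'+1$ to level $c'$. Its only descending step is from $c+1$ to $c$. Thus $c=c'$. ∎

**Definition** A *flower* consists of cycles that share one vertex and are otherwise disjoint, with trees attached. A *bundle* consists of internally disjoint paths between two vertices, with trees attached.

Flowers and bundles have treewidth at most two, so θ-subsumption is tractable for both.

**Theorem 3** *Let the bias be non-degenerate. Let $N$ be a policy with an ideal operator on some language containing $[D]$ and all $[Z_n]$, for instance a language containing all tree-shaped clauses. Then:*

1. *coverage under $N$ is NP-hard for flower-shaped clauses, and also for bundle-shaped clauses;*
2. *unless the Exponential Time Hypothesis fails, coverage under $N$ for clauses of treewidth at most two cannot be decided in time $2^{o(|S|+|I|)}$.*

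**Proof** *The forbidden fold.* Take $W,x,y,z$ and $\varphi$ from Lemma 2. They depend only on the policy, so they have constant size. Give $x$ and $y$ level $0$.

Let $Y$ consist of the arc between $z$ and $y$ together with the branch beyond $y$. Let $X$ be the subtree formed by the other arcs. Then $X$ contains $x$, and $X$ and $Y$ share only $z$. The fold is injective on $X$ and on $Y$.

*The choice problem.* We reduce from satisfiability of CNF formulas in which each disjunction has at most three literals and each literal occurs at most twice. There is a linear-size reduction from 3-SAT to this problem: give every occurrence of a variable its own copy, and tie the copies together by a cycle of implications [18].

Call the propositional variables and the disjunctions *players*. For each *side* $s\in\{1,2\}$, create a *slot* $(\ell,s)$ for every literal $\ell$ and a slot $(\delta,s)$ for every disjunction $\delta$. Each player has *options*, and each option occupies one slot on each side.

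- A variable $v$ has the option *true*, occupying $(\neg v,1)$ and $(\neg v,2)$, and the option *false*, occupying $(v,1)$ and $(v,2)$.
- A disjunction $\delta$ has one option for each literal occurrence in it. If this is the $s$-th occurrence of $\ell$ in the formula, the option occupies $(\ell,s)$ and $(\delta,3-s)$.

A satisfying assignment gives a choice of options in which no slot is used twice: each disjunction chooses a true literal. Conversely, suppose that in some choice no variable shares a slot with a disjunction. Then every disjunction has chosen a true literal, so the formula is satisfiable.

*The construction.* Use a separate colour for each pair $(a,s)$ of a player and a side, and let $H$ be the number of colours plus two. We build networks $\Gamma$ and $\Delta$ of height $H$. Both have two vertices $z_1,z_2$, at the level of $z$.

In $\Gamma$, every player $a$ has a top vertex $g_a$. For each side $s$, attach a copy of $X$ if $a$ is a variable, and a copy of $Y$ if $a$ is a disjunction, identifying its vertex $z$ with $z_s$. Call its copy of $x$ or $y$ the *peg* $t_{a,s}$. Join this peg to $g_a$ by a connector of colour $(a,s)$.

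In $\Delta$, attach a copy of $W/xy$ for each slot on side $s$, identifying its vertex $z$ with $z_s$. Identify the slot with the merged vertex of this copy. Every option of every player $a$ is a top vertex. Join it to the slot that it occupies on side $s$ by a connector of colour $(a,s)$.

The underlying graph of $\Gamma$ is a bundle. If we put $z_1=z_2$ in both networks, it is a flower. The argument below applies to both versions. The construction takes polynomial time, and both networks have the same smallest level as $W$. We claim that $[\Gamma]$ covers $[\Delta]$ iff the formula is satisfiable.

*Satisfiable formulas.* Choose options so that no slot is used twice. Map $z_s$ to $z_s$, and map $g_a$ to the option chosen by $a$. Map the copy of $X$ or $Y$ that contains $t_{a,s}$ into the copy of $W/xy$ at the slot which this option occupies on side $s$. Map the connectors accordingly. This homomorphism is injective, so its substitution is admissible under every policy.

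*Unsatisfiable formulas.* By Lemma 1, a covering substitution has the form $[f]$. By Lemma 3, $f$ sends each $g_a$ to an option of $a$, and sends the pegs of $a$ to the slots of that option.

As the formula is unsatisfiable, the peg of some variable and the peg of some disjunction have the same image. These pegs are on the same side. Their copies of $X$ and $Y$ therefore form a copy of $W$ in $\Gamma$, on which $f$ identifies $x$ and $y$. So the restriction of $f$ to this copy factors through $\varphi$.

If $[f]$ were admissible, its restriction to $[W]$ would be admissible by (P1). The partition induced by $[\varphi]$ refines the one induced by this restriction. Hence $[\varphi]$ would be admissible, a contradiction. This proves the first claim.

*Linear size.* For the second claim, start from the flower version with $H=6$, and use colour $s$ in place of $(a,s)$. Number the players $a_1,\ldots,a_m$. Add base vertices $b_0,\ldots,b_m$ of level $0$ to both networks. Join $b_{i-1}$ by a connector of colour $3$, and $b_i$ by one of colour $4$, to $g_{a_i}$ in $\Gamma$ and to every option of $a_i$ in $\Delta$.

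By Lemma 3, if $g_{a_i}$ is sent to an option of $a_h$ and $i<m$, then $g_{a_{i+1}}$ is sent to an option of $a_{h+1}$. Both sequences have length $m$, so $h=i$ throughout. The preceding argument now applies unchanged.

Both networks have size linear in the formula. Deleting $z_1=z_2$ from $\Gamma$ leaves a forest, so $[\Gamma]$ has treewidth at most two. Under the Exponential Time Hypothesis, 3-SAT has no algorithm that is subexponential in the number of variables plus disjunctions [9]. The second claim follows. ∎

Theorems 2 and 3 meet exactly on classes of shapes that restrict only the arrangement of cycles.

**Definition** A nonempty class $\mathcal G$ of connected multigraphs is *topological* if it is closed under isomorphism, taking connected subgraphs, attaching a leaf, subdividing an edge and undoing a subdivision. We write $\mathcal L(\mathcal G)$ for the language of all clauses with shape in $\mathcal G$.

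Examples are the trees, the cacti, the connected planar graphs, and the connected graphs with a given bound on treewidth or on the number of independent cycles.

**Theorem 4** *Let $\mathcal G$ be topological. Sibling identity has an ideal operator on $\mathcal L(\mathcal G)$. Moreover:*

1. *if the bias is degenerate, or if $\mathcal G$ has bounded treewidth and bounded cyclic degree, then coverage for $\mathcal L(\mathcal G)$ under sibling identity is decidable in polynomial time;*
2. *otherwise, coverage for $\mathcal L(\mathcal G)$ is NP-hard under every policy that has an ideal operator on $\mathcal L(\mathcal G)$.*

**Proof** Ideality follows from Theorem 1, and the bounded case from Theorem 2.

*Degenerate biases.* If no position is open, the image of one atom determines the whole substitution, by connectivity. We can try all such images. In the other degenerate case, each variable occupies the key position of at most one binary atom. There are then at most as many binary atoms as variables. So the shape has at most one cycle, and Theorem 2 applies.

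From now on the bias is non-degenerate. Note that $[\Gamma]\in\mathcal L(\mathcal G)$ whenever the underlying graph of $\Gamma$ is in $\mathcal G$, and that $\mathcal G$ contains all trees.

*Unbounded cyclic degree.* We show that $\mathcal G$ contains all flowers or all bundles, so that Theorem 3 applies.

Given $m$, choose a graph in $\mathcal G$ with at least $3m^2$ non-bridge edges at a vertex $z$. After subdividing, we may assume that the graph is simple. Mark the other ends of these edges. Delete $z$ and take a spanning tree of each component. A tree with a marked vertex has at least two, because the marked edges lie on cycles.

In each tree, discard at most one mark to leave an even number. Pair the remaining marks so that the total length of the connecting paths is smallest. These paths are edge-disjoint, since two paths with a common edge could be paired again more cheaply. We obtain at least $m^2$ edge-disjoint paths in a forest, with distinct marked ends.

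Root the trees. Repeatedly select a path whose highest vertex is as deep as possible, and remove all paths that meet it. All removed paths contain that highest vertex. There are two possible outcomes.

- At least $m$ paths are selected. They are vertex-disjoint, and together with $z$ they form $m$ cycles that share only $z$.
- Some vertex $w$ lies on at least $m$ paths. Being edge-disjoint paths in a forest, they share only $w$. Follow each from $w$ to a marked end other than $w$, and then to $z$. This gives $m$ internally disjoint paths between $w$ and $z$.

One outcome occurs for infinitely many $m$. The closure properties then give all flowers or all bundles.

*Unbounded treewidth.* Every planar graph is a minor of every graph of sufficiently large treewidth [14]. A minor of maximum degree three is also present as a subdivision. Hence $\mathcal G$ contains all connected planar graphs of maximum degree three.

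We reduce from 3-colourability of connected planar graphs, which is NP-complete [7]. Replace each vertex by a path with one vertex for each incident edge, in the order of a planar embedding. Require equal values along these paths and different values along the original edges. This gives an equivalent three-valued constraint problem on a connected planar graph of maximum degree three.

Let $\Gamma$ have a base vertex of level $0$ for each vertex of this graph, and a top vertex for each edge. Give each incidence a connector of its own colour. The underlying graph of $\Gamma$ is in $\mathcal G$.

Let $\Delta$ have a base vertex $(v,\alpha)$ of level $0$ for each vertex $v$ and value $\alpha$. For each edge $uv$ and each allowed pair $(\alpha,\beta)$, add a top vertex. Join it to $(u,\alpha)$ and $(v,\beta)$ by connectors with the colours of the two incidences.

By Lemma 3, every homomorphism $\Gamma\to\Delta$ gives a solution. Every solution gives an injective homomorphism. By Lemma 1, under any policy, $[\Gamma]$ covers $[\Delta]$ iff there is a solution. ∎

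Coverage under sibling identity is always in NP. Theorem 4 therefore has the following unconditional consequence: *if any policy has an ideal operator and a polynomial coverage test on $\mathcal L(\mathcal G)$, then sibling identity has both.*

## 5 APPLICATIONS IN ILP ALGORITHMS

Weak OI was applied in [13] to frequent query mining. A clause is *frequent* if it covers at least a given number of the examples in a database. For fixed $k$ and $d$, consider the frequent clauses of treewidth at most $k$ and cyclic degree at most $d$ under sibling identity. They can be listed by increasing size, one from each equivalence class, in incremental polynomial time. The list may be infinite if the examples contain cycles.

The usual levelwise algorithm achieves this. Every such clause with more than one atom has a connected subclause with one atom fewer, which is frequent and satisfies the same bounds. So it suffices to extend each listed clause by one atom, in polynomially many ways. Theorem 2 provides both the frequency test and the test for duplicates. By the proof of Theorem 1, clauses of different sizes are never equivalent. Each level is thus computed in time polynomial in the database and the preceding output.

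Upper bounds on participation give more. Suppose that every object in the examples has at most $d$ occurrences, as in molecules of bounded valence with elements stored in unary predicates. Under sibling identity, a clause in which a variable has more than $d$ occurrences covers nothing. For such data, a bound on treewidth alone makes coverage polynomial.

The language restriction of [13] does not avoid the lower bound. Take the edge predicate $e(V_1,V_2,L)$ of that paper, with key $\{1,2\}$ and the vertex positions as OI arguments. Case (a) of our encoding applies, and every clause $[\Gamma]$ satisfies the properness constraints of [13]. Theorem 3 therefore applies to every policy that is ideal on the connected, constant-free part of that language, and its hard clauses belong to that language.

Finally, colour coding [1] decides coverage under full OI at bounded treewidth in time $2^{O(|S|)}\cdot|I|^{O(1)}$. For a non-degenerate bias, and assuming the Exponential Time Hypothesis, Theorem 3 shows that no ideal policy on the clauses of treewidth two makes the dependence on $|S|$ subexponential.

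## 6 CONCLUSIONS

For connected, constant-free clauses over a non-degenerate bias, ideal refinement forces a policy to forbid a fold, and one forbidden fold makes coverage NP-hard at treewidth two. Weakening Object Identity is nevertheless useful. Sibling identity is ideal, and it is tractable when treewidth and cyclic degree are bounded. On topological classes of shapes, no ideal policy has a larger tractable range.

The lower bound uses (P1) and (P2). It does not address relations that inspect more than the equalities made by a substitution, such as the size of the example. Types and mode declarations may also exclude our encodings, and a classification for such languages remains open. Lastly, the operator of Theorem 1 can have exponentially many unification steps. We do not know whether sibling identity admits an ideal operator that is computable in polynomial time.
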